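# THE SHARP TRAINING LENGTH OF COMPRESSED TRAINING EQUALIZATION WITH FINITE PACKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed training equalization minimizes the peak equalizer output over a packet of $L_D$ symbols, subject to reproducing $L_T$ training symbols. Yılmaz and Erdoğan showed that about $2\log_2L_G$ training symbols suffice for an idealized, infinite-packet version of this program, where $L_G$ is the length of the combined channel and equalizer response. We analyze the finite-packet program itself, for a noiseless, perfectly equalizable channel with i.i.d. BPSK data and training. As $L_G\to\infty$ with $L_D\ge L_G^{1+\alpha}$ for a fixed $\alpha>0$, the perfect response becomes the unique solution at the sharp threshold

$$L_T\sim\max\left\{\log_2L_G,\ \frac{L_G}{2\ln(L_D/L_G)}\right\}.$$

When $L_T$ exceeds the second term by a fixed factor, the success probability is $\exp(-L_G2^{1-L_T})+o(1)$. In this model, logarithmic training therefore needs packets of length $\exp(\Theta(L_G/\log L_G))$, and we find the constant in the exponent.

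***Index Terms***— Semi-Blind Equalization, Compressed Training, Phase Transition, Random Toeplitz Matrices

## 1. INTRODUCTION

A receiver on a dispersive channel has to learn its equalizer, and the symbols spent on training carry no data. Blind methods rely on the structure of the constellation instead. One of them, due to Vembu et al. [4], minimizes the peak magnitude of the equalizer output.

Yılmaz and Erdoğan [1] combined this convex cost with a short training block. Their analysis replaces the peak output by the $\ell_1$ norm of the combined response. For the resulting program they prove a success probability of at least $1-L_G(L_G-1)2^{-L_T}$ [1, Corollary 4.2]. The journal version [2] obtains logarithmic training in noiseless and low-noise scenarios. For a MIMO system with $K$ users, [3] reaches a training length close to $\log_2K$ and gives a packet length prescription. However, the peak output equals the $\ell_1$ norm for all responses only if the packet contains every sign pattern of length $L_G$, up to a global sign. This takes at least $2^{L_G-1}$ outputs.

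For shorter packets, the question is whether the training block lies on a face of a random polytope. For independent Gaussian points, Donoho and Tanner [5] found the face threshold, which has the same form as our second term. For independent vertices of the cube, Dyer, Füredi and McDiarmid [6] introduced the entropy criterion for membership in the convex hull, and Kaibel [7] found thresholds for faces of fixed dimension. Chen et al. [8] recently proved Gaussian phase transitions for many structured matrices, in proportional dimensions and with random supports and signs independent of the matrix. These results do not cover equalization. Here the points are overlapping windows of one sequence, the same sequence supplies the signs, and the training windows are consecutive.

In this article we determine the training threshold of the noiseless finite-packet program, with i.i.d. BPSK symbols, for all $L_D\ge L_G^{1+\alpha}$. To our knowledge, this is the first sharp trade-off between training length and packet length for the program. The sufficiency part holds more generally whenever $L_D/L_G$ grows faster than every power of $\ln L_G$. Removing the factor 2 for the idealized program is an elementary step, anticipated by [3]. The contribution lies in the finite-packet guarantee and its matching converse.

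Section 2 gives the model. Section 3 states the two programs and their geometry. Section 4 contains the main theorem and its proof, and Section 5 evaluates the threshold in two examples.

## 2. COMMUNICATION SETUP

We use the noiseless scenario of [1], with the following conventions.

- The symbols $s_n$, $n\in\mathbb Z$, are independent and uniform on $\{\pm1\}$. This includes the training symbols, as in [1, Corollary 4.2].
- The packet is an interval $W$ of $L_D$ indices. The receiver knows the symbols on an interval $T\subseteq W$ of $L_T\ge1$ indices.
- Two channels $h^{(1)},h^{(2)}$ of length $L_C$ are followed by equalizer branches $w^{(1)},w^{(2)}$ of length $L_E$. The output is $z=g*s$, where $g=w^{(1)}*h^{(1)}+w^{(2)}*h^{(2)}$ has length $L_G=L_C+L_E-1$.
- Every $g\in\mathbb R^{L_G}$ is produced by some equalizer. This holds when $L_E\ge L_C$ and the channel polynomials have no common zero, including at infinity.

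The target delay $d\in\{0,\dots,L_G-1\}$ is arbitrary. The perfect response $e_{d+1}$ has $g_d=1$ and all other taps zero.

## 3. COMPRESSED TRAINING WITH A FINITE PACKET

The program proposed in [1] and its idealization are

$$\textit{Setting I:}\quad \text{minimize }\max_{n\in W}|z_{n+d}|\quad\text{subject to } z_{n+d}=s_n\ \ (n\in T),$$

$$\textit{Setting Ig:}\quad \text{minimize }\|g\|_1\quad\text{subject to } z_{n+d}=s_n\ \ (n\in T).$$

Both have optimal value 1, attained at $e_{d+1}$. A setting *succeeds* if every minimizer has $g=e_{d+1}$, and *fails* otherwise.

We abbreviate

$$N=L_G-1,\qquad M=L_D,\qquad k=L_T,\qquad R=N/k,\qquad \Lambda=\ln(M/N).$$

Let $J=\{-d,\dots,N-d\}\setminus\{0\}$ be the set of the $N$ interfering lags. Define

$$x_n=(s_ns_{n-j})_{j\in J},\qquad \bar x=\frac1k\sum_{n\in T}x_n,\qquad \mathcal P=\operatorname{conv}\{x_n:n\in W\}.$$

With $v_j=g_{j+d}$ for $j\in J$, we have

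$$s_nz_{n+d}=g_d+\langle v,x_n\rangle. \tag{1}$$

Each $x_n$ is uniform on $\{\pm1\}^J$. For fixed $j\ne0$, the variables $s_ns_{n-j}$ are independent signs, because the edges $\{n,n-j\}$ form a forest. Call $n$ *far* if its distance from $T$ exceeds $N$. The far vectors share no symbol with the training vectors.

**Lemma 3.1.** *Setting I fails if and only if there is $v\neq0$ such that $\langle v,x_n\rangle$ attains its maximum over $W$ at every $n\in T$.*

*Proof.* A minimizer other than $e_{d+1}$ has $v\ne0$. By (1), it satisfies $\langle v,x_n\rangle\le1-g_d$ on $W$, with equality on $T$. Conversely, let $v$ have the stated property, with maximum $\mu$. For small $\tau>0$, the response with interfering taps $\tau v$ and $g_d=1-\tau\mu$ is feasible and has peak output 1. □

Let $\mathcal D$ be the event $\|\bar x\|_\infty<1$. The lemma has three consequences.

- Enlarging $T$ or $W$ preserves success.
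- Setting I succeeds if $\bar x$ is an interior point of $\mathcal P$.
- Setting I fails outside $\mathcal D$: if $\bar x_j=\pm1$, take $v$ to be the corresponding signed coordinate vector.

## 4. ANALYSIS OF THE FINITE-PACKET PROGRAM

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\hat b(\omega)=\sum_nb_ne^{-i\omega n}$. "With high probability" (w.h.p.), $O_P$ and $o_P$ refer to $N\to\infty$. Constants $c,C>0$ may depend on the fixed parameters.

We use Bonami's inequality [9, Chapter 9]: a polynomial $F$ of degree at most $D$ in independent signs satisfies $(\mathbb E|F|^p)^{1/p}\le p^{D/2}(\mathbb E|F|^2)^{1/2}$ for $p\ge2$. If the entries of $b$ are such polynomials and $b$ is supported on an interval of length $O(N)$, then

$$\mathbb E\|\hat b\|_\infty^2\le C_D(\ln N)^D\sup_\omega\mathbb E|\hat b(\omega)|^2. \tag{2}$$

Indeed, by Bernstein's inequality $\|\hat b\|_\infty$ is at most twice the maximum over a grid of $O(N)$ frequencies, and one takes $p=\ln N$.

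The other main tool is due to Krahmer, Mendelson and Rauhut.

**Theorem 4.1** ([10, Theorem 1.4 and Section 4]). *Let $\Sigma$ be the set of $m$-sparse vectors of norm at most one, supported in a fixed interval of length $L\ge2$. Let $b\mapsto A_b$ be a linear matrix-valued map with $\|A_b\|\le\beta\|\hat b\|_\infty$. Put $\Delta=\sup_{b\in\Sigma}\|A_b\|_F$ and $\Gamma=\beta\sqrt m\ln^2L$. For a vector $\xi$ of independent signs,*

$$\mathbb E\sup_{b\in\Sigma}\Big|\|A_b\xi\|^2-\|A_b\|_F^2\Big|\le C(\Delta\Gamma+\Gamma^2).$$

Theorem 1.4 of [10] has Talagrand's functional $\gamma_2$ in place of $\Gamma$, and the entropy estimate in Section 4 there gives $\gamma_2\le C\Gamma$. Zero padding passes from the discrete Fourier transform used there to all frequencies.

Let $X$ and $Y$ have rows $x_n$ and $Y_n=(s_{n-j})_{j\in J}$ for $n\in W$. They differ only by row signs. We have $Y^{\mathsf T}b=H_bs$, where

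$$H_b=(b_{i+j})_{j\in J,\,i\in\mathbb Z},\qquad \|H_b\|\le\|\hat b\|_\infty,\qquad \|H_b\|_F^2=N\|b\|^2.$$

Fix an interval of $L\ge N$ rows and let $1\le m\le2N/\ln^6L$. Theorem 4.1 shows that w.h.p.

$$\tfrac12N\|b\|^2\le\|X^{\mathsf T}b\|^2\le2N\|b\|^2\quad\text{for all $m$-sparse $b$ on that interval.} \tag{3}$$

Our main result is the following.

**Theorem 4.2.** *In the model of Section 2, fix $\alpha>0$ and $0<\varepsilon<1$. Let $L_G\to\infty$, with $L_T$, $L_D$, $d$ and the position of $T$ depending arbitrarily on $L_G$. Put*

$$L^\star=\frac{L_G}{2\ln(L_D/L_G)}.$$

*(a) If $\ln(L_D/L_G)/\ln\ln L_G\to\infty$ and $L_T\ge(1+\varepsilon)L^\star$, then*

$$P(\text{Setting I succeeds})=\exp\left(-L_G2^{1-L_T}\right)+o(1).$$

*(b) If $L_D\ge L_G^{1+\alpha}$ and $L_T\le(1-\varepsilon)L^\star$, then $P(\text{Setting I succeeds})\to0$.*

We first compute $P(\mathcal D)$ and prove a moment bound used in both parts.

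### 4.1. The idealized program

**Lemma 4.3.** *Setting Ig succeeds exactly on $\mathcal D$. Moreover, $P(\mathcal D)\ge1-N2^{1-k}$, and $P(\mathcal D)=\exp(-L_G2^{1-k})+o(1)$ uniformly in $k$.*

*Proof.* By (1), a feasible $g$ satisfies $1=g_d+\langle v,\bar x\rangle$. On $\mathcal D$, this forces $\|g\|_1>1$ unless $v=0$. If $\bar x_j=\pm1$, the response with the single tap $v_j=\pm1$ is a second minimizer.

The event $B_j=\{|\bar x_j|=1\}$ says that $s_{T-j}=\pm s_T$. Its probability is $p=2^{1-k}$, so a union bound gives the inequality.

For the asymptotic formula, it suffices to treat $k\le2\log_2N$ with $Np\le\ln N$. For larger $k$ both sides tend to 1, and for smaller $k$ both tend to 0 by monotonicity. The lags $|j|<k$ may be discarded at a cost $O(kp)=o(1)$.

Condition on $s_T$. Each remaining $B_j$ still has probability $p$, and is independent of the family of remaining $B_i$ with $|i-j|\ge k$. By the Chen–Stein bound [11, Theorem 1], the conditional probability that none occurs differs from $e^{-Np}$ by at most

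$$O(kp)+2kNp^2+\sum_{0<|i-j|<k}P(B_i\cap B_j\mid s_T).$$

The event $B_i\cap B_j$ says that $s_{T-i}=\pm s_{T-j}$ and $s_T=\pm s_{T-i}$. The first condition has probability $p$ and does not involve $s_T$. Hence $P(B_i\cap B_j)=p^2$, and the expected error is $O(kp+kNp^2)=o(1)$. Finally, replacing $N$ by $L_G$ changes $e^{-Np}$ by at most $1/N$. □

### 4.2. Correlations with the training block

For $n\in\mathbb Z$, define

$$F_0(n)=1,\qquad F_t(n)=\frac1N\sum_{n'\in T\setminus\{n\}}\langle x_n,x_{n'}\rangle F_{t-1}(n').$$

These are the terms of a Neumann series. Estimating such terms by counting paths, and truncating the series to build a certificate, goes back to Candès, Romberg and Tao [12].

**Lemma 4.4.** *If $k\le N$, then $F_t(n)$ is a polynomial of degree at most $2t+2$ in the symbols, and $\mathbb EF_t(n)^2\le C_tR^{-t}$ for every $n\in\mathbb Z$.*

*Proof.* Expanding the definition gives

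$$s_nF_t(n)=N^{-t}\sum s_{n_t}\prod_{i=1}^ts_{n_{i-1}-j_i}\,s_{n_i-j_i},$$

where $n_0=n$, $n_i\in T\setminus\{n_{i-1}\}$ and $j_i\in J$. This proves the degree bound.

View a term as the path $n_0,j_1,n_1,\dots,j_t,n_t,0$, which alternates between row vertices and lag vertices and has fixed endpoints. Label each of its $2t+1$ edges by its row minus its lag. The term is the product of the symbols at these labels.

The second moment involves two paths and $4t$ variables. A term has nonzero expectation only if the $4t+2$ edges can be split into pairs with equal labels. The number of pairings depends only on $t$, so fix one.

*Dimension.* Since $2t+1$ is odd, some edge of the first path is paired with an edge of the second. Delete these two edges. Every vertex remains connected to a fixed endpoint, so the labels of the other $2t$ pairs determine all variables. The solutions therefore lie in an affine space of dimension at most $2t$.

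*Ranges.* Form a graph on the $2t$ variable lag vertices and a root representing lag 0. Join two vertices when they are incident to paired edges. The two edges at $j_i$ cannot be paired with each other, because $n_{i-1}\ne n_i$. So every component avoiding the root has at least two vertices, and there are at most $t$ such components. The difference of two joined lags is the difference of two specified rows, and hence lies in a fixed set of at most $2k$ values.

Use as new coordinates the row variables, one lag from each component avoiding the root, and the lag differences along a spanning forest. This linear change is invertible. At most $t$ new coordinates have $N$ possible values, and the others have at most $2k$.

An affine space of dimension $D$ projects injectively onto some $D$ coordinates. Thus there are at most $(2N)^t(2k)^t$ solutions. Multiplying by $N^{-2t}$ proves the lemma. □

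### 4.3. Sufficiency

We place a ball inside $\mathcal P$, and then construct a point of $\mathcal P$ close to a slight dilation of $\bar x$.

**Lemma 4.5.** *If $M\ge N\ln^8N$, then w.h.p. $\mathcal P$ contains the ball of radius $\ln^{-4}N$ about the origin.*

*Proof.* Take an interval $U\subseteq W$ of length $L=\lceil N\ln^8N\rceil$, and let $m=\lceil N/\ln^6N\rceil$. For a unit vector $v$, put $u=(\langle v,x_n\rangle)_{n\in U}$. The following estimates hold w.h.p. for all such $v$ simultaneously.

First, $\|u\|^2\ge L/2$. This is Theorem 4.1 for the map $A_vs=(\sum_jv_js_{n-j})_{n\in U}$, where $\|A_v\|_F^2=L$ and $\Gamma=O(\sqrt N\ln^2N)=o(\sqrt L)$.

Second, by (3), the $m$ largest squares of entries of $u$ sum to at most $2N$. The other entries have magnitude at most $\sqrt{2N/m}\le\sqrt2\ln^3N$. Therefore

$$\|u\|_1\ge\frac{L/2-2N}{\sqrt2\ln^3N}\ge\frac{L}{3\ln^3N}.$$

Third, $\mathbb E\|\sum_Ux_n\|^2=LN$, so $|\sum_Uu_n|\le\|\sum_Ux_n\|=O_P(L/\ln^4N)$.

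It follows that $\max_nu_n\ge(\|u\|_1+\sum_nu_n)/(2L)\ge\ln^{-4}N$. This bounds the support function of $\mathcal P$ from below in every direction. □

*Proof of Theorem 4.2(a).* By Lemma 4.3, it suffices to show that $P(\mathcal D\text{ and failure})\to0$. This is immediate if $k<\frac12\log_2N$.

Put $k_1=\lceil\max\{(1+\varepsilon)L^\star,\ln^2N\}\rceil$. If $k>k_1$, shrink $T$ to length $k_1$. For the shorter block $P(\mathcal D)\to1$, and its success implies success for $T$. We may thus assume $\frac12\log_2N\le k\le k_1$. For some fixed $\eta>0$ and all large $N$, we then have

$$R\to\infty,\qquad R\le2(1-4\eta)\Lambda,\qquad \ln N=e^{o(\Lambda)}.$$

*Step 1: the target point.* Put $\delta=\ln^{-2}N$ and $y=\bar x/(1-\delta)$. If $k\le\ln^2N$, then $\mathcal D$ implies $\|\bar x\|_\infty\le1-2/k\le1-2\delta$. Otherwise, Hoeffding's inequality gives $\|\bar x\|_\infty\le\frac12$ w.h.p. We may therefore work on the event $\|y\|_\infty\le1-\delta$.

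Lemma 4.4 and the bound $\mathbb E\bar x_j^4\le3/k^2$ give

$$\|\bar x\|^2=\frac N{k^2}\sum_{n\in T}(1+F_1(n))=(1+o_P(1))R,\qquad \sum_jy_j^4=O_P(R/k).$$

Let $\theta_j=\operatorname{artanh}y_j$. Then $e^{2|\theta_j|}\le2/\delta$ and $|\theta_j-y_j|\le Cy_j^2\ln\ln N$. Consequently

$$\|\theta-y\|^2=o_P(R),\qquad \|\theta-y\|_1=O_P(R\ln\ln N).$$

In the Fourier transform of $k\bar x$, each monomial $s_ns_{n-j}$ occurs at most twice. Hence $\mathbb E|\hat y(\omega)|^2\le CR$, and (2) gives $\|\hat y\|_\infty=O_P(\sqrt R\ln N)$.

Let $Q$ be the product distribution on $\{\pm1\}^J$ with mean $y$. Its density relative to the uniform distribution is

$$\phi(x)=e^{\langle\theta,x\rangle-\psi},\qquad \psi=\sum_j\ln\cosh\theta_j.$$

As in [6], the relevant quantity is the relative entropy

$$I=\mathbb E_Q\ln\phi=\sum_j\sum_{l\ge1}\frac{y_j^{2l}}{2l(2l-1)}\le\tfrac12\|y\|^2+\sum_jy_j^4.$$

Thus on $\mathcal D$, outside an event of probability $o(1)$,

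$$I\le(1-3\eta)\Lambda,\qquad \|\theta\|^2\le2\Lambda,\qquad \|\hat\theta\|_\infty\le\Lambda\ln^2N. \tag{4}$$

Condition on the symbols in the training vectors, and suppose that (4) holds. The set $U$ of far indices in $W$ has $|U|\ge M/2$. The joint law of the far vectors is unchanged by the conditioning.

*Step 2: truncated weights.* Put $B=e^{(1-\eta)\Lambda}$ and

$$f(u)=\frac{e^{u-\psi}}{1+e^{u-\psi}/B},\qquad u_n=\langle\theta,x_n\rangle,\qquad f_n=f(u_n).$$

Since $f$ is a multiple of a shifted logistic function,

$$|f'|\le f,\qquad |f''|\le f,\qquad f(u+t)\le e^{|t|}f(u).$$

Also $f_n^2\le B\phi(x_n)$, so $\mathbb Ef_n^2\le B$ for $n\in U$. Define

$$Z=\frac1{|U|}\sum_{n\in U}f_n,\qquad V=\frac1{|U|}\sum_{n\in U}f_n(x_n-y).$$

With $\kappa=\phi/(B+\phi)$, we have $\mathbb EZ=1-\mathbb E_Q\kappa$ and $\mathbb EV=-\mathbb E_Q[\kappa\,(x-y)]$. Since $\ln\phi-I=\langle\theta,x-y\rangle$, Hoeffding's inequality and (4) yield

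$$\mathbb E_Q\kappa\le Q\big(\ln\phi>(1-2\eta)\Lambda\big)+e^{-\eta\Lambda}\le2e^{-\eta^2\Lambda/4}.$$

The covariance matrix of $Q$ is at most the identity, and $0\le\kappa\le1$. Cauchy–Schwarz in each direction gives $\|\mathbb EV\|\le(\mathbb E_Q\kappa)^{1/2}$. Hence

$$\mathbb EZ=1-o(1),\qquad \|\mathbb EV\|\le e^{-c\Lambda}. \tag{5}$$

*Step 3: the effect of overlapping windows.* For $j\in J\cup\{0\}$, let $G_j=\sum_{n\in U}f_ns_ns_{n-j}$. A superscript $(i)$ denotes the result of flipping $s_i$. The Poincaré inequality on the cube [9, Chapter 2] states that

$$\operatorname{Var}G_j\le\tfrac14\sum_i\mathbb E\big(G_j^{(i)}-G_j\big)^2.$$

Extend $\theta$ by zero outside $J$. If $n\notin\{i,i+j\}$, the flip preserves $s_ns_{n-j}$ and changes $u_n$ by $-2s_is_n\theta_{n-i}$. Apply Taylor's formula to these terms, and bound the two exceptional terms directly. This gives

$$\begin{aligned}|G_j^{(i)}-G_j|\le{}&2\Big|\sum_{n\in U}\theta_{n-i}s_{n-j}f'(u_n)\Big|+\frac4\delta\sum_{n\in U}\theta_{n-i}^2f_n\\&+\sum_{n\in U\cap\{i,i+j\}}\Big((1+2\|\theta\|_\infty)f_n+f_n^{(i)}\Big).\end{aligned}$$

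As functions of $i$, the first two sums are convolutions. By Parseval's identity and Young's inequality, their squared $\ell_2$ norms are at most $\|\hat\theta\|_\infty^2\sum_nf_n^2$ and $\|\theta\|^4\sum_nf_n^2$, respectively. In the last sum, each $n$ occurs for at most two values of $i$, and $f_n^{(i)}$ has the law of $f_n$. Therefore, uniformly in $j$,

$$\operatorname{Var}G_j\le C|U|B\big(\|\hat\theta\|_\infty^2+\delta^{-2}\|\theta\|^4+1+\|\theta\|_\infty^2\big)\le|U|Be^{o(\Lambda)}.$$

Now $Z=G_0/|U|$ and $V_j=(G_j-y_jG_0)/|U|$, so

$$\operatorname{Var}Z+\mathbb E\|V-\mathbb EV\|^2\le\frac{NB}{M}e^{o(\Lambda)}=e^{-\eta\Lambda+o(\Lambda)}. \tag{6}$$

*Step 4: conclusion.* By (5) and (6), w.h.p. $Z\ge\frac12$ and $\|V\|/Z<\ln^{-6}N$. The point $y+V/Z$ is a weighted average of far vectors, so it lies in $\mathcal P$. Write

$$\bar x=(1-\delta)\Big(y+\frac VZ\Big)+\delta\Big(-\frac{(1-\delta)V}{\delta Z}\Big).$$

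The point in the last parentheses has norm less than $\ln^{-4}N$. On the event of Lemma 4.5 it is interior to $\mathcal P$. Then $\bar x$ is interior as well, and Setting I succeeds. □

### 4.4. Necessity

The vector in Lemma 3.1 must satisfy all the training equalities exactly, so we need the training rows to be well conditioned. For Gaussian Toeplitz matrices of fixed aspect ratio, the normalized smallest singular value tends to zero [13]. The next lemma shows that any logarithmic aspect ratio is enough in our model.

**Lemma 4.6.** *Fix $A>0$. If $k\le AN/\ln N$, then w.h.p. $\|X^{\mathsf T}a\|\ge c\sqrt N\|a\|$ for every $a$ supported on $T$, where $c=c(A)>0$.*

*Proof.* The rows are defined for all integers, so we may enlarge and translate $T$ to $[0,k)$ with $k=\lfloor AN/\ln N\rfloor$. The set $J$ contains an interval $J_0$ of at least $N/2$ lags. Put $\xi_t=s_{-t}$. After absorbing the row signs into $a$, it suffices to bound $\|a*\xi\|_{J_0}$ from below. The subscript indicates restriction.

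Let $J_1$ be $J_0$ without its first $k$ points. Applying (2) to the relevant segment of $\xi$ shows that w.h.p.

$$\|u*\xi\|_{J_1}\le\sqrt N(\ln N)^{0.6}\|u\|\quad\text{for all complex $u$ supported on }[0,3k). \tag{7}$$

Let $\ell=\lceil k/(\ln N)^{2/3}\rceil$, and consider the cells $[r\ell,(r+1)\ell)$ for $0\le r<\lceil2k/\ell\rceil$. Let $\mathcal V_\omega$ consist of the sequences $e^{i\omega t}q(t)$, where $q$ is constant on each cell and zero elsewhere. This space has dimension $O((\ln N)^{2/3})$.

*Step 1: narrowband vectors.* We claim that w.h.p.

$$\|u*\xi\|_{J_1}\ge c\sqrt N\|u\|\quad\text{for all $\omega$ and all }u\in\mathcal V_\omega. \tag{8}$$

Fix a unit vector $u\in\mathcal V_\omega$ and a constant $\tau>0$. We have $\|u\|_\infty\le\ell^{-1/2}\to0$, and the real or imaginary part of $u$ has norm at least $2^{-1/2}$. For large $N$, the Berry–Esseen theorem gives $P(|(u*\xi)_t|\le\tau)\le C_0\tau$, with an absolute constant $C_0$.

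Choose $\nu\ge N/(10k)$ intervals of $k$ points in $J_1$, separated by gaps of $3k$. The outputs on different intervals are independent. Call an interval bad if at least half of its outputs have magnitude at most $\tau$. By Markov's inequality, this has probability at most $2C_0\tau$. Since $\nu\ge\ln N/(10A)$, a small enough $\tau=\tau(A)$ gives

$$P(\text{at least $\nu/2$ intervals are bad})\le2^\nu(2C_0\tau)^{\nu/2}\le N^{-4}.$$

Outside this event, $\|u*\xi\|_{J_1}^2\ge\tau^2N/40$.

Take a union bound over $N^2$ equally spaced frequencies and, for each, a $(1/\ln N)$-net of the unit sphere of $\mathcal V_\omega$ with $N^{o(1)}$ points. Every unit vector in any $\mathcal V_\omega$ is within $O(1/\ln N)$ of one of these points. By (7), the resulting error is $o(\sqrt N)$. This proves (8).

*Step 2: localization in frequency.* Choose a triangular window $\chi$ supported on $[0,k)$, with $\|\chi\|=1$ and $|\chi(t+1)-\chi(t)|\le Ck^{-3/2}$ for all $t$. Define

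$$a_\omega(t)=\sum_na_ne^{i\omega(t-n)}\chi(t-n),\qquad \tilde a_\omega(t)=\sum_na_ne^{i\omega(t-n)}\chi(\ell\lfloor t/\ell\rfloor-n).$$

Both are supported on $[0,3k)$, and $\tilde a_\omega\in\mathcal V_\omega$. Integrating with respect to $d\omega/2\pi$, Parseval's identity gives

$$\int\|a_\omega\|^2=\|a\|^2,\qquad \int\|a_\omega-\tilde a_\omega\|^2\le C(\ell/k)^2\|a\|^2,$$

$$\int\|a_\omega*\xi\|_{J_1}^2=\sum_{t\in J_1}\sum_r\chi(r)^2|(a*\xi)_{t-r}|^2\le\|a*\xi\|_{J_0}^2.$$

Apply (8) to $\tilde a_\omega$ and (7) to $a_\omega-\tilde a_\omega$. The triangle inequality in $L^2(d\omega/2\pi)$ yields

$$\|a*\xi\|_{J_0}\ge\Big(c-o(1)-C(\ln N)^{0.6-2/3}\Big)\sqrt N\|a\|.$$

Since $0.6<2/3$, the lemma follows. □

The next lemma repairs an approximate certificate. Its use of a restricted isometry bound for this purpose follows the inexact duality approach in compressed sensing; see [14].

**Lemma 4.7.** *Fix $A>0$, and suppose $M\ge N$ and $k\le AN/\ln N$. W.h.p., for every $r\in\mathbb R^W$ there is $v$ such that*

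$$(Xv)_n=r_n\quad(n\in T),\qquad \|Xv-r\|_\infty\le C(\ln M)^3\|r\|/\sqrt N.$$

*Proof.* Let $m=\lceil N/\ln^6M\rceil$. Write $u\in\mathbb R^W$ as $a+b$, with $a$ supported on $T$ and $b$ off $T$. We show that w.h.p.

$$\|u\|\le C\|X^{\mathsf T}u\|/\sqrt N+C\|b\|_1/\sqrt m\quad\text{for all }u. \tag{9}$$

The right side is the support function of the compact convex set

$$\{Xv+e:\ \|v\|\le C/\sqrt N,\ \ e|_T=0,\ \ \|e\|_\infty\le C/\sqrt m\}.$$

So (9) says that this set contains the unit ball, and the lemma follows by scaling.

If $m=1$, then (9) follows from Lemma 4.6 and $\|X^{\mathsf T}b\|\le\sqrt N\|b\|_1$. Assume $m\ge2$, so that $m\le2N/\ln^6M$ and (3) applies on $W$. Let $\Sigma$ be the set in Theorem 4.1 for this interval. Define

$$\Xi=\sup|\langle X^{\mathsf T}a,X^{\mathsf T}b\rangle|=\sup|\langle H_as,H_bs\rangle|,$$

where the suprema are over unit vectors $a$ on $T$ and vectors $b\in\Sigma$ vanishing on $T$.

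The matrix $H_a^{\mathsf T}H_b$ has zero diagonal, because $a$ and $b$ have disjoint supports. By decoupling [10, Theorem 2.4], we may replace one copy of $s$ by an independent copy $s'$, at the cost of a factor 4 in the expected supremum. If $Y'_T$ denotes the training rows of $Y$ built from $s'$, then

$$\mathbb E\,\Xi\le4\,\mathbb E\sup_{b\in\Sigma}\|Y_T'H_bs\|.$$

Condition on $s'$ and apply Theorem 4.1 to $A_b=Y'_TH_b$, with $\beta=\|Y'_T\|$. By (2), $\mathbb E\beta^2\le CN\ln N$, so $\mathbb E\Gamma^2\le CN^2/\ln N$. For the Frobenius norm,

$$\mathbb E\Delta^2\le\sum_{n\in T}\mathbb E\sup_{b\in\Sigma}\|H_b^{\mathsf T}Y'_n\|^2\le CkN\le CN^2/\ln N.$$

The middle inequality is Theorem 4.1 for $H_b^{\mathsf T}$, since each $Y_n'$ is a vector of independent signs. It follows that $\mathbb E\,\Xi\le CN/\sqrt{\ln N}$, so $\Xi=o_P(N)$. Together with (3) and Lemma 4.6, this gives w.h.p.

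$$\|X^{\mathsf T}(a+b)\|\ge c\sqrt N\|a+b\| \tag{10}$$

for all $a$ on $T$ and all $m$-sparse $b$ off $T$.

For general $b$, sort its entries by decreasing magnitude and split them into blocks $b_0,b_1,\dots$ of size $m$. Then $\sum_{i\ge1}\|b_i\|\le\|b\|_1/\sqrt m$. By (10) and (3),

$$c\sqrt N\|a+b_0\|\le\|X^{\mathsf T}u\|+\sqrt{2N}\,\|b\|_1/\sqrt m.$$

Since $\|u\|\le\|a+b_0\|+\|b\|_1/\sqrt m$, we obtain (9). □

*Proof of Theorem 4.2(b).* For large $N$, the hypotheses give $R\ge2(1+\varepsilon)\Lambda$ and $\Lambda\ge\alpha\ln N$. Thus Lemma 4.7 applies, and $\ln M\le CR$. Fix $0<\eta<\frac12$ so small that

$$\gamma:=\frac{(1-\eta)^2}{2(1+\eta)}>\frac1{2(1+\varepsilon)}.$$

Then $\gamma R-\Lambda\ge cR$. Define

$$a_n=\sum_{t=0}^6(-1)^tF_t(n),\qquad v^0=\frac1N\sum_{n\in T}a_nx_n.$$

The recursion for $F_t$ gives

$$\langle v^0,x_n\rangle=\begin{cases}1+F_7(n),&n\in T,\\ \sum_{t=1}^7(-1)^{t-1}F_t(n),&n\notin T.\end{cases}$$

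By Lemma 4.4 and Cauchy–Schwarz,

$$\|v^0\|^2=\frac1N\sum_{n\in T}a_n(1+F_7(n))=\frac{1+o_P(1)}R. \tag{11}$$

Define the required correction by

$$r_n=-F_7(n)\quad(n\in T),\qquad r_n=-\big(\langle v^0,x_n\rangle-1+\eta\big)_+\quad(n\in W\setminus T).$$

We estimate it on three sets of indices.

*Training indices.* Lemma 4.4 gives $\mathbb Er_n^2\le CR^{-7}$.

*Other indices within distance $N$ of $T$.* There are at most $2N$ of these. For each, $\langle v^0,x_n\rangle$ has degree at most 16 and second moment $O(1/R)$. Since $r_n^2\le2^{12}|\langle v^0,x_n\rangle|^{14}$, Bonami's inequality gives $\mathbb Er_n^2\le CR^{-7}$.

*Far indices.* Here $x_n$ is independent of $v^0$. By (11), w.h.p. $\|v^0\|^2\le(1+\eta)/R$. On that event, Hoeffding's inequality gives

$$\mathbb E[r_n^2\mid v^0]\le\int_0^\infty2t\exp\Big(-\frac{(1-\eta+t)^2R}{2(1+\eta)}\Big)dt\le e^{-\gamma R}.$$

The sum of these bounds is at most $Me^{-\gamma R}\le Ne^{-cR}$.

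Altogether $\|r\|^2=O_P(NR^{-7})$. Lemma 4.7 provides $v^1$ with $Xv^1=r$ on $T$ and

$$\|Xv^1-r\|_\infty=O_P(R^3R^{-7/2})=o_P(1).$$

For $v=v^0+v^1$, we have $\langle v,x_n\rangle=1$ on $T$, and $\langle v,x_n\rangle\le1-\eta+o_P(1)$ uniformly on $W\setminus T$. By Lemma 3.1, Setting I fails w.h.p. □

The theorem gives the following prescriptions.

**Corollary 4.8.** *In the model of Section 2, fix $\alpha>0$ and $0<\varepsilon<1$, and let $L_G\to\infty$.*

*(i) Suppose $L_D\ge L_G^{1+\alpha}$, and put $L_0=\max\{\log_2L_G,L^\star\}$. Setting I succeeds w.h.p. if $L_T\ge(1+\varepsilon)L_0$, and fails w.h.p. if $L_T\le(1-\varepsilon)L_0$.*

*(ii) Suppose $L_T=O(\log L_G)$ and $L_T-\log_2L_G\to\infty$. Setting I succeeds w.h.p. if $\ln L_D\ge(1+\varepsilon)L_G/(2L_T)$, and fails w.h.p. if $\ln L_D\le(1-\varepsilon)L_G/(2L_T)$.*

*Proof.* Part (i) follows from Theorem 4.2, Lemma 4.3 and the fact that success implies $\mathcal D$. For success in (ii), note that $\ln L_G=o(L_G/L_T)$ and apply Theorem 4.2(a) with $\varepsilon/2$. For failure, enlarge $W$ to length $\lfloor\exp((1-\varepsilon)L_G/(2L_T))\rfloor$ and apply Theorem 4.2(b). □

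## 5. NUMERICAL EXAMPLE AND CONCLUSION

The following numbers evaluate the asymptotic formula; they are not simulations or finite-size guarantees. The experiment in [1] has $L_G=34$. With $L_D=1000$, the two terms are $\log_2L_G\approx5.1$ and $L^\star\approx5.0$, so the formula is consistent with very short training at that size. With $L_G=1000$ and $L_D=10^6$, they are about 10 and 72, and the finite-packet term dominates.

For noiseless transmission with i.i.d. BPSK data and training, we have determined the first-order training cost of Setting I whenever $L_D\ge L_G^{1+\alpha}$. Packets of length $L_G^{1+\alpha}$ need $(1+o(1))L_G/(2\alpha\ln L_G)$ training symbols. A training length just above $\log_2L_G$ suffices once $\ln L_D$ exceeds $L_G/(2\log_2L_G)$ by a fixed factor. Such packets are far shorter than those needed to identify the peak output with the $\ell_1$ norm, but they are not of polynomial length. We have not treated noise, designed training sequences, or the sharp converse for $L_D=L_G^{1+o(1)}$.
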